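# Sharp Physical Consistency Guarantees for Wave-Informed Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physical knowledge is often built into a learned representation through a soft penalty, which leaves open how far the data can push the representation away from the physics. Here we answer this question for wave-informed matrix factorization, in which each mode pays for its Helmholtz residual with weight $\gamma$. We prove that every mode of every global minimizer has squared relative residual below $1/\gamma$, whatever the data, the loss and the regularization weight. The constant 1 is optimal. When each mode learns a wavevector with $p$ components, the worst-case residual has order $\gamma^{-1}\log\gamma$ for $p=2$ and $\gamma^{-1/2}$ for $p=3$. For $p\ge4$ it does not tend to zero. We further show that the one-dimensional bound is an exact recovery threshold for damped sinusoids in a narrow-band limit. Those with linewidth at most $\gamma^{-1/2}$ are recovered, while the others break into less damped modes whose squared wavenumbers follow a Cauchy law.

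## I. Introduction

Modal analysis explains a measured wavefield as a sum of simple vibrations. Its output is useful when each component can be read as a wave with a definite wavenumber. Requiring the components to solve the wave equation exactly guarantees this, but excludes ordinary effects such as spatial decay. A soft penalty admits these effects, at the apparent price of the guarantee.

The wave-informed matrix factorization of Tetali, Harley and Haeffele [1] takes the soft route. Its modes are meant to satisfy the Helmholtz equation nearly, and its authors credit the remaining freedom for its success on decaying sinusoids. We ask how large this freedom is. *How badly can a learned mode violate the wave equation, and how much decay can it represent?*

### A. Related Work

The model of [1], [2] grew out of wave-informed dictionary learning [3]. It is optimized through the polar problem of structured matrix factorization [4], [5], and a related method has been applied to plates [6]. This theory concerns optimality of the objective. Comparison with the zero factorization gives
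$$\sum_i\|(L+k_i^2I)d_i\|^2\le \|Y\|_F^2/(\lambda\gamma).$$
Like the classical estimates for quadratic penalties [7, Ch. 17], this bound depends on the data. It degenerates as $\lambda\to0$ and says nothing about the shape of a weak mode. Variational mode decomposition [8] uses a similar bandwidth penalty with a prescribed number of modes. We know of no earlier data-independent residual bound for these models that decays with $\gamma$.

Recovery guarantees exist for modal analysis with exact sinusoidal atoms [9] and for damped signals under the nuclear norm [10]. They do not cover the regularizer studied here.

Our proofs use three established ideas: the polar optimality condition [4], [5], dual certificates for sparse deconvolution [11], and Hadamard-type convexity together with capacitary potentials [12], [13].

### B. Contributions

We *first* prove that the soft penalty of [1] enforces a hard constraint on each normalized mode, with an optimal constant. We also give a version that can be checked when the algorithm is stopped early.

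*Second*, we determine the worst-case residual when wavevectors are learned in several dimensions. Multidimensional propagation is listed as future work in [1]. The guarantee weakens in dimensions two and three and disappears in dimension four. A simple change of filter restores it.

*Third*, we identify the limiting factorization of a noisy sum of damped sinusoids on both sides of a sharp threshold.

## II. Physical Consistency of the Learned Modes

Subsection II-A recalls the model and gives a necessary condition on its modes. Subsections II-B and II-C state the residual bounds, and II-D interprets them. All proofs are in the supplementary material (Section V).

### A. Problem Formulation

Let $L$ be the $n\times n$ tridiagonal matrix with $-2$ on the diagonal and $1$ beside it. On a grid with $n^p$ points, let $T_j$ be $-L$ acting along axis $j$. For a vector $s\in\mathbb R^p$ of squared wavenumbers, put
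$$|T-s|^2=\sum_{j=1}^p(T_j-s_jI)^2,\qquad A(s)=I+\gamma|T-s|^2,\qquad \|d\|_s^2=d^\top A(s)d .$$
Given data $Y$ and $\lambda,\gamma>0$, we consider
$$\min_{N,D,X,s_1,\dots,s_N}\ \tfrac12\|Y-DX^\top\|_F^2+\tfrac\lambda2\sum_{i=1}^N\big(\|x_i\|^2+\|d_i\|_{s_i}^2\big),\tag{1}$$
where $d_i,x_i$ are the columns of $D,X$ and each $s_i\in\mathbb R^p$.

The best $s$ for a given $d\neq0$ is its vector of Rayleigh quotients, which lies in $Q=[0,4]^p$. Thus for $p=1$, with $T=-L$ and $s=k^2$, (1) is exactly the model of [1].

A *mode* is a triple $(d_i,x_i,s_i)$ with $d_i\ne0$. Its *residual* is the scale-invariant quantity
$$r(d,s)=\frac{d^\top|T-s|^2d}{\|d\|^2}.$$
We write $\varepsilon=\gamma^{-1/2}$ for the filter bandwidth.

By [1], [5], problem (1) is equivalent to minimizing $\frac12\|Y-\hat Y\|_F^2+\lambda\Omega(\hat Y)$. Here the norm $\Omega$ and its dual, the polar, are
$$\Omega(\hat Y)=\min_{\hat Y=\sum d_ix_i^\top}\sum_i\|x_i\|\,\|d_i\|_{s_i},\qquad \Omega^\circ(Z)=\max_s\|A(s)^{-1/2}Z\|_2 .$$

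Let $U_z(t)=z^\top A(t)^{-1}z$, the power of $z$ passed by the filter centered at $t$. We call a pair $(d,s)$ with $d\neq 0$ *tuned* if $s$ is a global maximizer of $U_z$ for $z=A(s)d$.

**Lemma 1.**

1. *Every mode of a global minimizer of (1) is tuned. This remains true if the squared loss is replaced by any function of $DX^\top$.*
2. *For every $z\ne0$ and $\lambda>0$ there is a rank-one $Y$ with the following property. Every global minimizer of (1) has a mode, and all its modes are multiples of $A(s)^{-1}z$ with $s$ a maximizer of $U_z$.*

### B. A Data-Independent Residual Bound

**Theorem 1.** *Let $p=1$, and let $T$ be any real symmetric matrix. If $\|d\|=1$, $s=d^\top Td$ and $z=A(s)d$, then*
$$1-\gamma\, r(d,s)=\frac1\pi\int_{\mathbb R}\frac{U_z(s)-U_z(s+\varepsilon t)}{t^2}\,dt .\tag{2}$$
*Consequently every tuned pair has $r<1/\gamma$. In particular, every mode of every global minimizer of the model of [1] satisfies*
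$$\|Ld_i+k_i^2d_i\|<\gamma^{-1/2}\|d_i\| .$$

The bound holds for the weakest mode as well as the strongest, and for pure noise as well as clean data. Since the loss is arbitrary, it covers missing entries. Since $T$ is arbitrary, it covers symmetric discretizations of other media, boundary conditions and space dimensions, provided each mode learns a single wavenumber.

The freedom to add modes is essential. If $N=1$ is imposed and $Y=yv^\top$, the learned mode tends to the direction of $y$ as $\lambda\to0$, whatever $y$ is. At a fixed $N$, the polar value already computed by the algorithm of [1] measures how much of the guarantee remains.

**Proposition 1.** *Let $p=1$. At a first-order stationary point of (1) with $N$ fixed, suppose that $\Omega^\circ\big((Y-DX^\top)/\lambda\big)^2\le c$, where $c\ge1$. Then every mode satisfies*
$$\gamma\, r\le 2c\big(c+\sqrt{c^2-1}\big)-1 .$$

Stopping at polar value $1+\delta$ therefore gives $\gamma r\le1+4\sqrt\delta+O(\delta)$.

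### C. Learning a Wavevector

Let $R_p(\gamma)$ be the supremum of $r$ over all grid sizes, all $Y$ and $\lambda$, and all modes of global minimizers of (1).

**Theorem 2.** *The worst-case residual satisfies*
$$\begin{aligned}
1-\tfrac{2}{\pi\sqrt\gamma}\le\gamma R_1(\gamma)&\le1 &&\text{for all }\gamma>0,\\
\gamma R_2(\gamma)&=\log\gamma+O(1)&&\text{as }\gamma\to\infty,\\
\sqrt\gamma\,R_3(\gamma)&\to C_3\in[4,4\sqrt3]&&\text{as }\gamma\to\infty,\\
4\le R_p(\gamma)&\le4p&&\text{for all }\gamma>0,\ p\ge4 .
\end{aligned}$$
*The constant $C_3$ is given by the capacitary potential of a cube in (7) below. For any $\lambda$, the lower bounds are approached by rank-one data for which every mode of every global minimizer has this large a residual.*

For $p\ge4$, no penalty weight makes the modes physically consistent uniformly over data and grids. A steeper filter removes the difficulty.

**Proposition 2.** *Replace $A(s)$ in (1) by $(I+\gamma|T-s|^2)^{(p+1)/2}$. Then every mode of every global minimizer has $r\le p/\gamma$.*

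### D. Signal Processing Interpretation of the Bounds

It is observed in [1] that $A(s)^{-1/2}$ acts as a first-order Butterworth filter. Its power response is a Cauchy kernel, and a wide Cauchy kernel is an average of shifted narrow ones. Widening the filter can therefore raise the largest output power only at a limited rate. This limits the energy that a tuned mode can keep outside its passband.

For $p\le3$, the kernel $1/(b^2+|h-s|^2)$ with bandwidth $b$ is the Newtonian kernel of $\mathbb R^4$, with $b$ as the distance in the $4-p$ remaining directions. The maximum principle in those directions gives the three rates in Theorem 2. For $p\ge4$ no such direction remains. The best filter for a spherical spectrum then sits at the center of the sphere, where the signal has no energy.

## III. Recovery of Vibrations With Spatial Decay

### A. Data Model and Recovery Threshold

We return to $p=1$. For $\tau\in(0,4)$ and $\eta>0$, define $\kappa\in(0,\pi)$ and $\beta>0$ by the dispersion relation
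$$2-2\cos(\kappa+\mathrm i\beta)=\tau+\mathrm i\eta .$$
Let $\varphi_{\tau,\eta}$ be the vector $(e^{-\beta\ell}\sin\kappa\ell)_{\ell=1}^n$, normalized to unit length. We call $\eta=2\sin\kappa\sinh\beta$ its *linewidth*. Let $P_b(t)=b/(\pi(b^2+t^2))$ be the Cauchy density.

Fix distinct $\tau_1,\dots,\tau_J\in(0,4)$ and positive numbers $a_j,b_j$. Consider a sequence of problems with
$$Y=\sum_{j=1}^Ja_j\,\varphi_{\tau_j,b_j\varepsilon}\,v_j^\top+E,$$
where the $v_j$ are arbitrary unit vectors of any common length, and
$$\gamma\to\infty,\qquad \frac{n}{\sqrt\gamma\log\gamma}\to\infty,\qquad\lambda\to0,\qquad\frac{\Omega^\circ(E)}{\lambda}\to0 .$$

**Theorem 3.** *Take any global minimizers of (1), and write $d_ix_i^\top=\alpha_i\Phi_i$ with $\alpha_i>0$ and $\|\Phi_i\|_F=1$. The modes can be partitioned into sets $I_0,\dots,I_J$ with $\sum_{i\in I_0}\alpha_i\to0$ such that, for $j\ge1$ and $\nu_j=\sum_{i\in I_j}\alpha_i\delta_{(s_i-\tau_j)/\varepsilon}$, the following hold.*

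1. *If $b_j\le1$, then $\nu_j\to a_j\delta_0$ weakly, and*
$$\max_{i\in I_j}\|\Phi_i-\varphi_{\tau_j,b_j\varepsilon}v_j^\top\|_F\to0 .$$
2. *If $b_j>1$, then $\nu_j\to a_j\sqrt{b_j}\,P_{b_j-1}(t)\,dt$ weakly, and*
$$\max_{i\in I_j}\|\Phi_i-\varphi_{s_i,\varepsilon}v_j^\top\|_F\to0 .$$

In the first case the shape, decay rate, time course and total amplitude of the component are all recovered. In the second case the number of modes diverges, and they take the shape of sinusoids with linewidth $\varepsilon$. The fitted decay rate then reflects the hyperparameter rather than the medium, although the signal is still reconstructed accurately.

The $v_j$ may all coincide, in which case the signal has rank one and principal component analysis cannot separate its components. Also, since $\Omega^\circ(E)\le\|E\|_2$, the hypotheses allow white noise with a signal-to-noise ratio tending to zero.

### B. Choice of Regularization Parameters

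A damped sinusoid has residual $(1+o(1))\eta^2$, so Theorem 1 already prevents it from being a mode when $b_j>1$. Theorem 3 shows that, in this limit, there is no other obstruction. A component is recovered exactly when
$$\gamma\le(2\sin\kappa\sinh\beta)^{-2}.$$
In [1] it is recommended to take $\gamma$ above the inverse squared bandwidth of the signal. If that bandwidth is read as the linewidth of a component that one wants to keep whole, the inequality should be reversed for global minimizers with small $\lambda$.

## IV. Conclusions

We have shown that global optimality turns the soft Helmholtz penalty into a sharp bound on every learned mode. We determined how this bound depends on the number of learned wavenumbers, and identified it with the recovery threshold for damped sinusoids.

Theorem 2 is a worst case over both data and grid sizes. Theorem 3 is asymptotic, and it permits near-duplicate modes and extra modes of vanishing total amplitude. Future work could seek finite-size rates and the threshold at fixed $\lambda>0$.

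## V. Supplementary Material

The *spectral measure* of a vector assigns to each joint eigenvalue the squared norm of the vector's projection onto that eigenspace.

### A. Learned Modes Are Tuned

*Proof of Lemma 1.* 1) After optimal rescaling of its two factors, a term $dx^\top$ with parameter $s$ costs $\lambda\|x\|\|d\|_s$. Each mode of a minimizer has this cost, and has $x\ne0$.

Split the mode as $(d-\xi g)x^\top+\xi gx^\top$, with parameters $s$ and $t$ and with $\xi>0$. The loss is unchanged, so
$$\|d-\xi g\|_s+\xi\|g\|_t\ge\|d\|_s .$$
Differentiating at $\xi=0$ gives $g^\top z\le\|d\|_s\|g\|_t$, where $z=A(s)d$. For $g=A(t)^{-1}z$ this reads $U_z(t)\le\sqrt{U_z(s)U_z(t)}$, as required.

2) Scale $z$ so that $\max U_z=U_z(s_0)=1$. Put $d_0=A(s_0)^{-1}z$, choose a unit vector $v$, and let $Y=(d_0+\lambda z)v^\top$. Up to a constant, the objective equals
$$\tfrac12\|d_0v^\top-DX^\top\|_F^2+\lambda\sum_i\Big[\tfrac12\|x_i\|^2+\tfrac12\|d_i\|_{s_i}^2-(d_i^\top z)(v^\top x_i)\Big].$$
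Each bracket is nonnegative, because $|d_i^\top z|\le\|d_i\|_{s_i}\sqrt{U_z(s_i)}$. All terms vanish for the single mode $(d_0,v,s_0)$, so they vanish at every minimizer. Hence $DX^\top\ne0$. For each mode, equality forces $U_z(s_i)=1$ and $d_i\propto A(s_i)^{-1}z$. ∎

### B. The Residual Bound for One Wavenumber

Let $\|d\|=1$ and $H=(T-sI)/\varepsilon$, and let $\mu$ be the spectral measure of $d$ for $H$. Then $\gamma r=\int h^2d\mu$, and for $z=A(s)d$,
$$u(t):=U_z(s+\varepsilon t)=\int\frac{(1+h^2)^2}{1+(h-t)^2}\,d\mu(h).$$

*Proof of Theorem 1.* Since $(1+h^2)-(1+(h-t)^2)=t(2h-t)$, we have
$$\frac{(1+h^2)^2}{1+(h-t)^2}-(1+h^2)=t(2h-t)+\frac{t^2(2h-t)^2}{1+(h-t)^2}.$$
The hypothesis $s=d^\top Td$ says that $\int h\,d\mu=0$. Therefore
$$\frac{u(0)-u(t)}{t^2}=\int\Big[1-\frac{(2h-t)^2}{1+(h-t)^2}\Big]d\mu=\int\frac{1-h^2-2h(h-t)}{1+(h-t)^2}\,d\mu .$$
Integrate over $|t|\le R$ and let $R\to\infty$, recalling that $\mu$ has finite support. The term that is odd in $h-t$ contributes zero. The rest contributes $\pi\int(1-h^2)d\mu$, which proves (2).

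For a tuned pair, $0=u'(0)=2\int h\,d\mu$, so (2) applies. Its integrand is nonnegative, and is positive for large $|t|$ because $u(t)\to0$. Thus $\gamma r<1$. Lemma 1 gives the last assertion. ∎

*Proof of Proposition 1.* Put $Z=(Y-DX^\top)/\lambda$. Stationarity gives $Zx=A(s)d=z$ and $Z^\top d=x$ for each mode. Hence $U_z(s)=\|x\|^2$ and $U_z(t)\le c\|x\|^2$ for all $t$. After normalizing $d$, this says $u(t)\le cw$, where $w=u(0)=1+\gamma r$.

For $b>1$, the identity $P_b=P_{b-1}*P_1$ gives
$$z^\top(b^2I+H^2)^{-1}z=\frac1b\int P_{b-1}(t)u(t)\,dt\le\frac{cw}b .$$
By Cauchy–Schwarz,
$$w^2=(z^\top d)^2\le\frac{cw}{b}\,d^\top(b^2I+H^2)d=\frac{cw}b(b^2-1+w).$$
Thus $w(b-c)\le c(b^2-1)$. For $c>1$ choose $b=c+\sqrt{c^2-1}$. Then $b^2-1=2b(b-c)$, so $w\le2cb$. The case $c=1$ follows by letting $c\downarrow1$. ∎

### C. The Worst-Case Residual in Every Dimension

*Proof of Theorem 2.* For a nonzero finite positive measure $\zeta$ on $Q$, define
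$$V_\zeta(s,b)=\int\frac{d\zeta(h)}{b^2+|h-s|^2},\qquad M_\zeta(b)=\max_sV_\zeta(s,b)\quad(b>0).$$
All maximizers lie in $Q$, because projecting an exterior point onto $Q$ moves it closer to every point of $Q$.

If $\zeta$ is the spectral measure of $z$, then $U_z=\varepsilon^2V_\zeta(\cdot,\varepsilon)$, and the residual of $d=A(s)^{-1}z$ satisfies
$$\varepsilon^2+r=\frac{\int(\varepsilon^2+|h-s|^2)^{-1}d\zeta}{\int(\varepsilon^2+|h-s|^2)^{-2}d\zeta}=\frac{2\varepsilon V_\zeta(s,\varepsilon)}{-\partial_bV_\zeta(s,\varepsilon)} .\tag{3}$$
Use (3) to define $r=r_\zeta(s)$ for general $\zeta$. By part 1 of Lemma 1, upper bounds need only be proved at maximizers of $V_\zeta(\cdot,\varepsilon)$.

For lower bounds, note that the joint eigenvalues become dense in $Q$ as $n\to\infty$. Every $\zeta$ is therefore a weak limit of spectral measures. Along such a sequence, both integrals in (3) converge uniformly for $s\in Q$, and maximizers accumulate only at maximizers. Part 2 of Lemma 1 gives
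$$R_p(\gamma)\ge\min\{r_\zeta(s):s\text{ maximizes }V_\zeta(\cdot,\varepsilon)\},\tag{4}$$
with data of the kind claimed in the theorem.

**Dimensions $p\ge4$.** Let $\zeta$ be uniform on the sphere of radius 2 about the center $o=(2,\dots,2)$ of $Q$. We have
$$\Delta_s\frac1{\varepsilon^2+|h-s|^2}=\frac{(8-2p)|h-s|^2-2p\varepsilon^2}{(\varepsilon^2+|h-s|^2)^3}<0 .$$
Thus $V_\zeta(\cdot,\varepsilon)$ is smooth, radial about $o$ and strictly superharmonic, so its only maximizer is $o$. By (3), $r_\zeta(o)=4$. Conversely, $s_i$ minimizes $r(d_i,\cdot)$ at a global minimizer, so $r(d_i,s_i)\le r(d_i,o)\le4p$.

**Lower bounds for $p=1,2$.** Let $\zeta$ be Lebesgue measure on the ball of radius 2 about $o$. The kernel is radial and strictly decreasing, so again $o$ is the only maximizer. With $K(h)=1/(1+|h|^2)$, equation (3) gives
$$1+\gamma r=\int_{|h|\le2\sqrt\gamma}K\Big/\int_{|h|\le2\sqrt\gamma}K^2 .$$
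For $p=1$, the numerator is at least $\pi-\gamma^{-1/2}$ and the denominator is at most $\pi/2$. Together with Theorem 1, this settles $p=1$. For $p=2$, the numerator is $\pi\log(1+4\gamma)$ and the denominator is at most $\pi$.

**A convexity inequality for $p=2,3$.** Let $G(b)=\log b$ if $p=2$ and $G(b)=b$ if $p=3$. Both $V_\zeta(s,|v|)$ and $G(|v|)$ are harmonic in $(s,v)\in\mathbb R^p\times\mathbb R^{4-p}$ where $v\ne0$. Also $V_\zeta\to0$ as $|s|\to\infty$. For $0<b_0\le b\le b_1$ with $b_0<b_1$, the maximum principle gives
$$V_\zeta(s,b)\le M_\zeta(b_0)+\big(M_\zeta(b_1)-M_\zeta(b_0)\big)\frac{G(b)-G(b_0)}{G(b_1)-G(b_0)} .\tag{5}$$
Normalize so that $M_\zeta(\varepsilon)=1$, let $s$ be a maximizer, and take $b_0=\varepsilon<b_1=B$. Equality holds in (5) at $b=\varepsilon$. Comparing derivatives there and using (3), we obtain
$$\varepsilon^2+r\le\frac{2\varepsilon\,(G(B)-G(\varepsilon))}{G'(\varepsilon)\,(1-M_\zeta(B))}.\tag{6}$$

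**Upper bound for $p=2$.** Integrate $V_\zeta(\cdot,\varepsilon)\le1$ over $[-2,6]^2$, which contains the disc of radius 2 about each point of $Q$. This gives $\zeta(Q)\,\pi\log(1+4\gamma)\le64$. Hence $M_\zeta(2)\le\zeta(Q)/4=O(1/\log\gamma)$. With $B=2$, (6) becomes
$$1+\gamma r\le\frac{\log(4\gamma)}{1-O(1/\log\gamma)}=\log\gamma+O(1).$$

**Dimension $p=3$.** We use two classical facts about the kernel $|x-y|^{-2}$ in $\mathbb R^4$.

First, each compact set $F$ carries a capacitary measure. Its potential is at most 1 everywhere, and dominates the potential of any other positive measure on $F$ with that property [12, Ch. II], [13, Ch. 5].

Second, the formula for a conducting ellipsoid gives the capacitary potential of the flat ball $\{|s|\le\varrho\}\times\{0\}$. At $(s,b)$ with $b>0$ it equals $1-\sqrt{y/(y+\varrho^2)}$, where $y\ge b^2$ solves $|s|^2/(\varrho^2+y)+b^2/y=1$. Its maximum over $s$ is therefore $1-b/\sqrt{b^2+\varrho^2}$.

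Let $\zeta_*$ be the capacitary measure of $Q\times\{0\}$. Write $M_*=M_{\zeta_*}$ and set
$$S=\sup_{b>0}\frac{1-M_*(b)}b,\qquad C_3=\frac2S .\tag{7}$$
Comparison with the inscribed and circumscribed balls gives $1/(2\sqrt3)\le S\le1/2$.

For the upper bound, take any sequence $\varepsilon\to0$ and measures $\zeta_\varepsilon$ with $M_{\zeta_\varepsilon}(\varepsilon)=1$. Their masses are at most $\varepsilon^2+48$, so a subsequence converges weakly to some $\zeta$. Since $V$ decreases in $b$, we have $V_\zeta\le1$ for $b>0$, and for $b=0$ by monotone convergence. Thus, for fixed $B$,
$$M_{\zeta_\varepsilon}(B)\to M_\zeta(B)\le M_*(B).$$
By (6), $\limsup r/\varepsilon\le2B/(1-M_*(B))$. The infimum over $B$ is $C_3$.

For the lower bound, apply (5) to $\zeta_*$ with $b_1=\varepsilon$ and $b_0\downarrow0$. For $0<b\le\varepsilon$ we get
$$V_{\zeta_*}(s,b)\le1-\frac b\varepsilon\big(1-M_*(\varepsilon)\big).$$
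At any maximizer $s$ of $V_{\zeta_*}(\cdot,\varepsilon)$, equality holds for $b=\varepsilon$. Hence $-\partial_bV_{\zeta_*}(s,\varepsilon)\le(1-M_*(\varepsilon))/\varepsilon\le S$. Also $M_*(\varepsilon)\ge1-S\varepsilon$. Now (3) and (4) give $R_3\ge C_3\varepsilon-3\varepsilon^2$. ∎

*Proof of Proposition 2.* Part 1 of Lemma 1 holds for the new $A$, with the same proof. Let $(d,s)$ be tuned with $\|d\|=1$, and let $\mu$ and $\zeta$ be the spectral measures of $d$ and $A(s)d$. The Poisson integral
$$W(t,b)=\int b\,(b^2+|h-t|^2)^{-(p+1)/2}\,d\zeta(h)$$
is harmonic on the half-space $b\ge\varepsilon$ and vanishes at infinity. Since $W(\cdot,\varepsilon)$ is proportional to $U_z$, its maximum on this half-space is attained at $(s,\varepsilon)$. Thus $\partial_bW(s,\varepsilon)\le0$.

With $F(h)=1+\gamma|h-s|^2$ and $d\zeta=F^{p+1}d\mu$, this inequality reads
$$\int F^{(p+1)/2}d\mu\le(p+1)\int F^{(p-1)/2}d\mu .$$
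By Chebyshev's association inequality, the left side is at least $\int F\,d\mu\int F^{(p-1)/2}d\mu$. Therefore $1+\gamma r=\int F\,d\mu\le p+1$. ∎

### D. Proof of the Recovery Threshold

*Proof of Theorem 3.* Put $f_b=\sqrt{2\pi b}\,P_b$. Direct integration gives
$$\int f_b^2=1,\qquad\int h^2f_b^2=b^2,\qquad\int f_b=\sqrt{2b},\qquad f_b=\sqrt b\,f_1*P_{b-1}\quad(b>1).$$
Write $\bar b=\min(b,1)$. Let $c(b)=\sqrt{1+b^2}$ for $b\le1$ and $c(b)=\sqrt{2b}$ for $b\ge1$, and set $\Omega_*=\sum_ja_jc(b_j)$.

**Step 1: Local spectral coordinates.** Let $\rho(\tau)=\sqrt{\tau(4-\tau)}/(2\pi)$, and let $e_1$ be the first coordinate vector. For a function $f$ define
$$[f]_j=(\varepsilon\rho(\tau_j))^{-1/2}f\big((T-\tau_jI)/\varepsilon\big)e_1 .$$
Then $\langle[f]_j,[g]_j\rangle=\int fg\,dm_j$, where $m_j$ is a rescaled spectral measure of $e_1$.

The eigenvalues of $T$ are $y_l=2-2\cos\frac{l\pi}{n+1}$. Setting $y_0=0$ and $y_{n+1}=4$, the weights of $e_1$ are
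$$\tfrac2{n+1}\sin^2\tfrac{l\pi}{n+1}=(1+o(1))\,\rho(y_l)\,\tfrac{y_{l+1}-y_{l-1}}2,$$
uniformly in $l$. These are Riemann-sum weights with mesh $O(1/n)=o(\varepsilon)$. Hence $m_j$ is uniformly bounded on unit intervals, and $\int F\,dm_j\to\int F\,dh$ for continuous $F$ with $|F|\le C/(1+h^2)$. The convergence is uniform over equicontinuous families with a common $C$.

With $q=e^{\mathrm i\kappa-\beta}$, the vector $(T-(\tau+\mathrm i\eta)I)^{-1}e_1$ has entries
$$\frac{q^\ell-q^{2n+2-\ell}}{1-q^{2n+2}} .$$
It differs from $(q^\ell)_\ell$ by $O(\beta^{-1/2}e^{-\beta n})$ in norm. For $\tau$ in a compact subset of $(0,4)$ and $\eta=b\varepsilon$, we have $\beta\asymp\varepsilon$, so this error is smaller than every power of $\varepsilon$. Taking imaginary parts gives, uniformly for bounded $t$,
$$\varphi_{\tau_j+t\varepsilon,\,b\varepsilon}=(1+o(1))\,[f_b(\cdot-t)]_j+O(\varepsilon^2),\tag{8}$$
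where the factor $1+o(1)$ is a scalar.

**Step 2: The cost of the signal.** Let $Y_0=Y-E$. For $b\le1$, we have $\|[f_b]_j\|_{\tau_j}\to c(b)$. For $b>1$, the convolution identity and dominated convergence give
$$\Omega([f_b]_jv_j^\top)\le\sqrt b\int P_{b-1}(t)\,\|[f_1(\cdot-t)]_j\|_{\tau_j+t\varepsilon}\,dt\to\sqrt{2b}.$$
The error in (8) costs at most $\sqrt{1+4\gamma}\,O(\varepsilon^2)=o(1)$. Thus $\Omega(Y_0)\le\Omega_*+o(1)$.

Comparing the minimizer $\hat Y=DX^\top$ with $Y_0$ gives
$$\tfrac12\|\hat Y-Y_0\|_F^2+\lambda\Omega(\hat Y)\le\lambda\Omega(Y_0)+\Omega^\circ(E)\big(\Omega(\hat Y)+\Omega(Y_0)\big).$$
Write $\hat Y=\sum_iw_i\hat d_i\hat x_i^\top$, with $\|\hat d_i\|_{s_i}=\|\hat x_i\|=1$ and weights $w_i\ge\alpha_i$. It follows that
$$\sum_iw_i=\Omega(\hat Y)\le\Omega_*+o(1),\qquad\|\hat Y-Y_0\|_F\to0 .\tag{9}$$
For continuous, compactly supported $\psi$ and $l\ne j$, we have $\langle[\psi]_j,[f_{b_l}]_l\rangle=O(\varepsilon^2)$. Hence
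$$\langle[\psi]_jv_j^\top,\hat Y\rangle\to a_j\int\psi f_{b_j}.\tag{10}$$

**Step 3: Dual certificates.** Define
$$g_j(h)=\frac{(1+h^2)f_{\bar b_j}(h)}{\sqrt{1+\bar b_j^2}},\qquad u_j(t)=\int\frac{g_j(h)^2}{1+(h-t)^2}\,dh .$$
Then $u_j(0)=1$ and $\int g_jf_{b_j}=c(b_j)$. If $b_j\ge1$, then $g_j\equiv\pi^{-1/2}$ and $u_j\equiv1$. If $b_j<1$, then $g_j$ is a positive multiple of $1+(1-b_j^2)/(b_j^2+h^2)$. In that case $g_j^2$, and hence $u_j$, is even and strictly decreasing on $[0,\infty)$.

Let $\chi$ be a continuous, compactly supported cutoff with $0\le\chi\le1$ and $\chi=1$ near 0. Put $z_j=[g_j\chi(\cdot/R)]_j$. For fixed $R$, Step 1 shows that $U_{z_j}(\tau_j+t\varepsilon)$ converges uniformly in $t$. The limit is at most $u_j(t)$ and vanishes at infinity.

Let $\delta>0$ be at most half the smallest gap between the $\tau_j$. Using (10), we may let $R\to\infty$ slowly enough that
$$\sum_j\langle z_jv_j^\top,\hat Y\rangle\to\Omega_*,\qquad U_{z_j}(\tau_j+t\varepsilon)\le u_j(t)+o(1),\qquad\sup_{|s-\tau_j|\ge\delta}U_{z_j}(s)\to0,\tag{11}$$
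with the middle bound uniform in $t$.

**Step 4: The shape of the modes.** Assign each mode to a nearest $\tau_j$ and put $t_i=(s_i-\tau_j)/\varepsilon$. Choose signs so that $v_j^\top\hat x_i\ge0$, and set $\sigma_i=(\hat d_i^\top z_j)(v_j^\top\hat x_i)$.

Since $|\hat d_i^\top z_l|^2\le U_{z_l}(s_i)$ for every $l$, (9) and (11) give
$$\sum_iw_i\sigma_i\to\Omega_*,\qquad\max_i\sigma_i\le1+o(1).$$
By (9) and Markov's inequality, we can place modes of total weight $o(1)$ in $I_0$ so that $\sigma_i\to1$ uniformly over the rest. Let $I_j$ consist of the remaining modes assigned to $\tau_j$. Uniformly on $I_j$, we have $\|\hat x_i-v_j\|\to0$, $U_{z_j}(s_i)\to1$, and
$$\|\hat d_i-A(s_i)^{-1}z_j\|_{s_i}^2=1-2\hat d_i^\top z_j+U_{z_j}(s_i)\to0 .$$
If $b_j<1$, then (11) and the strict decrease of $u_j$ force $t_i\to0$.

The vector $A(s_i)^{-1}z_j$ has profile $g_j(h)\chi(h/R)/(1+(h-t_i)^2)$. For bounded $t_i$, removing the cutoff changes it by $o(1)$. So for every value of $b_j$, uniformly over $i\in I_j$ with bounded $t_i$,
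$$\hat d_i=(1+\bar b_j^2)^{-1/2}\,[f_{\bar b_j}(\cdot-t_i)]_j+o(1).\tag{12}$$

**Step 5: The distribution of the wavenumbers.** Pass to any subsequence along which each measure $\sum_{i\in I_j}w_i\delta_{t_i}$ converges vaguely, with limit $\omega_j$. For $\psi$ as in (10), every mode satisfies
$$|\hat d_i^\top[\psi]_j|\le\sqrt{U_{[\psi]_j}(s_i)}\le\frac{C_\psi}{1+|s_i-\tau_j|/\varepsilon}.$$
Modes far from $\tau_j$ on the scale $\varepsilon$ are therefore negligible in (10). Substituting (12) for the others yields
$$f_{\bar b_j}*\omega_j=a_j\sqrt{1+\bar b_j^2}\;f_{b_j}.$$
The Fourier transform of $f_{\bar b_j}$ never vanishes. Hence $\omega_j=a_jc(b_j)P_{b_j-\bar b_j}$, where $P_0$ means $\delta_0$.

These limits do not depend on the subsequence. Their masses sum to $\Omega_*$, so by (9) no mass escapes and the convergence is weak.

Finally, move the modes with $|t_i|>R'$ into $I_0$, where $R'\to\infty$ slowly enough that (8) and (12) remain uniform. Their total weight is $o(1)$ by tightness. On what remains of $I_j$,
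$$\alpha_i=w_i\|\hat d_i\|=w_i\big((1+\bar b_j^2)^{-1/2}+o(1)\big),$$
which gives the stated limits of $\nu_j$. If $b_j=1$, then $\omega_j$ is concentrated at 0, so after discarding a further weight $o(1)$ we also have $t_i\to0$ uniformly. The statements about $\Phi_i$ now follow from (8), (12) and $\|\hat x_i-v_j\|\to0$. ∎
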